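# Testing Screened Jump Points: A Universal Bessel Null Law and the False Discovery Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jumps in a regression function are often found by screening for peaks of a one-sided kernel contrast with bandwidth $h_1$, and then testing each peak with a second bandwidth $h_2$ on the same data. When $h_2/h_1\to0$, the two statistics are asymptotically independent at any fixed point. We show that the effect of selection nevertheless persists, and that it becomes universal. We consider a fixed number $m$ of equispaced Gaussian sequences with smooth trends and variances and with separated, detectable jumps. The screening kernel is positive at the origin, and the threshold is at the noise level. Under mild kernel and bandwidth conditions, the Wald statistics of spurious candidates have the limiting empirical law of $\Xi^2+\chi^2_{m-1}$, where $\Xi$ is a linear functional of two Bessel processes. A statistic measuring the sharpness of the peak has the limit $\chi^2_6$ for every $m$. If there are $o(1/h_1)$ jumps, the Benjamini–Hochberg procedure with exactly standardized Wald statistics and $\chi^2_m$ p-values has false discovery proportion tending to one at every nominal level. A truncated version calibrated by either new law controls the false discovery rate asymptotically, without sample splitting.

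*Key words and phrases:* Bessel process, False discovery rate (FDR), Jump regression analysis, Post-selection inference, Wald statistic.

## 1. Introduction

Long noisy sequences, such as DNA copy number profiles, often contain jumps superimposed on smooth waves. A standard model for $m$ aligned sequences is

$$
Y_k(T_i)=\alpha_k(T_i)+\sum_{j=1}^J\beta_{k,j}\mathrm I(T_i>\tau_j)+\sigma_k(T_i)\epsilon_{ki},\qquad T_i=i/n, \tag{1.1}
$$

for $k=1,\dots,m$ and $i=1,\dots,n$. Jia and Zhang (preprint), called JZ below, proposed the screening and multiple testing (SaMT) algorithm for this model. It screens with bandwidth $h_1$ and a deliberately low threshold. It then computes a Wald statistic with bandwidth $h_2$ at each candidate, and passes the $\chi^2$ p-values to the procedure of Benjamini and Hochberg (1995), abbreviated BH. The $\chi^2$ law refers to a prespecified point, and JZ leave the effect of selection as an open problem.

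Most existing corrections for selection assume a piecewise-constant mean. Hao et al. (2013) calibrated p-values at local extrema, and Hyun et al. (2021) and Jewell et al. (2022) conditioned on the selection event. Chen et al. (2023) used sample splitting; see also Davis and Walther (2026) on FDR control. The closest work is that of Cheng et al. (2020), who used the distribution of peak heights of a smooth stationary Gaussian process. That theory does not apply to the screening process of SaMT, which has no derivative. Wu and Zhou (2024) allowed nonparametric trends, but controlled the probability of any false detection through a maximum statistic.

The two bandwidths of SaMT suggest a simple remedy. At a fixed point, the correlation between the screening and test statistics is $O\{(h_2/h_1)^{1/2}\}$. Does a small test bandwidth therefore make it harmless to use the data twice? It does not. Under the conditions of Section 2, we prove the following.

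(i) When $h_2/h_1\to0$, the Wald statistics of spurious candidates have a limiting empirical law that is not $\chi^2_m$. It does not depend on the trends, the variances, the threshold or the screening kernel.

(ii) In the same limit, the sharpness of a spurious peak has the law $\chi^2_6$, whatever the value of $m$.

(iii) With $o(1/h_1)$ jumps and exactly standardized statistics, BH with $\chi^2_m$ p-values has FDR tending to one at every level. With undersmoothing, this also holds for every fixed ratio $h_2/h_1\le1/4$.

(iv) When $h_2/h_1\to0$, a truncated BH procedure based on (i) or (ii) controls the FDR asymptotically and keeps the localization rate of the screening step.

The Bessel limit of Brownian motion seen from its maximum is due to Asmussen et al. (1995). Ivanovs (2018) and Thøstesen (2021) treated Lévy processes and diffusions. We need it for the norm of a non-Markov vector process, at points chosen by a greedy algorithm. To our knowledge it has not previously been used to calibrate tests after screening.

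Section 2 describes the procedure and the conditions, and Section 3 states the results. Section 4 evaluates the constants for the Epanechnikov kernel, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2. Screening procedure and local test

Let $\mathbb T$ be the grid of midpoints $(i+1/2)/n$ in $[h_1,1-h_1]$. A jump is identified only up to the design interval containing it, so we take $\tau_j\in\mathbb T$. Let $D_k(t)$ be the right minus the left locally-linear fit of sequence $k$ at $t$, with kernel $K^+$ and bandwidth $h_1$. Put $D=(D_1,\dots,D_m)^T$ and $L(t)=\|D(t)\|$. The equivalent kernel of $D_k$ is the odd function $\kappa$, supported on $[-1,1]$, with

$$
\kappa(v)=\frac{K^+(v)(\mu_2-\mu_1v)}{\mu_0\mu_2-\mu_1^2}\quad(0<v\le1),\qquad \mu_l=\int_0^1v^lK^+(v)\,dv .
$$

It jumps by $c_0=2\kappa(0+)$ at the origin.

The screening step lists the local maximizers of $L$ on $\mathbb T$ with $L\ge\lambda$, from the highest down. It keeps each one that is at distance at least $h_1$ from all those already kept. The result is a set $\mathcal S$ of $\tilde J\le1/h_1$ candidates.

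For the local test at $t$, let $\mathbf S$ be the locally-linear smoothing matrix with kernel $K$ and bandwidth $h_2$. Put $\mathbf z=(\mathrm I(T_i>t))_i$ and $\mathbf w=(\mathbf I-\mathbf S)^T(\mathbf I-\mathbf S)\mathbf z$. The profile estimator of the jump in sequence $k$ is proportional to $\mathbf w^T\mathbf Y_k$, and the Wald statistic is

$$
W(t)=\sum_{k=1}^m\frac{(\mathbf w^T\mathbf Y_k)^2}{\hat\sigma_k^2(t)\|\mathbf w\|^2}. \tag{2.1}
$$

JZ use only the data between the midpoints to the neighboring candidates. Since $\mathbf w$ involves only data within $2h_2$ of $t$, this restriction has no effect when $h_2\le h_1/4$.

Let $U_1,U_2$ be independent with density $K$. The limits of $(\mathbf I-\mathbf S)\mathbf z$ and $\mathbf w$ are the odd functions given for $s>0$ by

$$
z_0(s)=P(U_1>s),\qquad \phi_0(s)=2P(U_1>s)-P(U_1+U_2>s).
$$

Put $\phi=\phi_0/\|\phi_0\|$, with the norm of $L^2(\mathbb R)$.

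A candidate is *spurious* if it is more than $2h_2$ from every $\tau_j$. Let $\mathcal S_0$ be the set of spurious candidates and $\tilde J_0$ its size. The false discovery proportion (FDP) is the fraction of reported candidates that are spurious, and is zero if none is reported. Write $\beta_j=(\beta_{1,j},\dots,\beta_{m,j})^T$.

**A1.** The number $m$ is fixed and the $\epsilon_{ki}$ are i.i.d. $N(0,1)$. The $\alpha_k$ may depend on $n$ and have uniformly bounded first and second derivatives. The $\sigma_k$ are fixed, positive and Lipschitz.

**A2.** $K$ is a symmetric Lipschitz density supported on $[-1,1]$. $K^+$ is nonnegative and Lipschitz on $[0,1]$, with $K^+(0)>0=K^+(1)$. Also $\int_0^1\kappa(v)\sin(\omega v)\,dv\ge0$ for all $\omega>0$.

**A3.** $nh_1$ and $nh_2$ are integers, $nh_1^5=O(1)$, $h_2\le h_1/4$, and $h_2/\{(h_1^3+n^{-1})\log n\}\to\infty$. The threshold $\lambda\ge0$ is nonrandom, with $\lambda\sqrt{nh_1}=O(1)$.

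**A4.** $J\ge0$ may depend on $n$. The points $0,\tau_1,\dots,\tau_J,1$ are at least $4h_1$ apart, and $nh_2\min_j\|\beta_j\|^2\to\infty$.

**A5.** $\max_k\sup_t|\hat\sigma_k(t)/\sigma_k(t)-1|\to0$ in probability.

The Epanechnikov kernels used by JZ satisfy A2 (Section 4). Positivity of $K^+(0)$ is the usual condition for the localization rate $n^{-1}$ (Loader (1996); Grégoire and Hamrouni (2002)). Condition A3 describes the low threshold for which the testing step is needed. Condition A5 holds for a rescaled median of absolute first differences over a window of width $h_1$.

**Remark 1.** At a prespecified point with no jump within $2h_2$, $W(t)$ is asymptotically $\chi^2_m$ if $nh_2^5\to0$. The sandwich formula (3.8) of JZ in effect has $\|(\mathbf I-\mathbf S)\mathbf z\|^2$ in place of $\|\mathbf w\|^2$. Their statistic is therefore $\{c_K+o_P(1)\}W(t)$, where $c_K=\|\phi_0\|^2/\|z_0\|^2$. For the Epanechnikov kernel $c_K\approx0.838$, so it is conservative at a prespecified point. We work with (2.1), and treat the sandwich version in Theorem 2(b).

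## 3. Inference after screening

### 3.1 Local test: the null law at a candidate

Let $R_+$ and $R_-$ be independent three-dimensional Bessel processes, that is, norms of standard Brownian motions in $\mathbb R^3$ started at zero. Define

$$
\Xi=\int_0^2\phi(s)\,d\{R_+(s)+R_-(s)\}=-\int_0^2\phi'(s)\{R_+(s)+R_-(s)\}\,ds .
$$

Let $F$ be the distribution function of $\Xi^2+\chi^2_{m-1}$, with independent summands. It is continuous, because after any positive time a Bessel path has a law absolutely continuous with respect to that of Brownian motion. Define also the *sharpness* of a peak,

$$
Q(t)=\frac{nh_1^2}{h_2}\cdot\frac{\{L(t)-L(t-h_2)\}^2+\{L(t)-L(t+h_2)\}^2}{c_0^2\sum_k\hat\sigma_k^2(t)D_k^2(t)/L^2(t)},
$$

with $Q(t)=0$ if $t-h_2$ or $t+h_2$ is outside $\mathbb T$.

**Theorem 1** (null law after screening). *Assume A1–A5 and $h_2/h_1\to0$. Then $P(\tilde J_0\ge c/h_1)\to1$ for some $c>0$, and in probability,*

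$$
\text{(a)}\quad\sup_x\Big|\frac1{\tilde J_0}\sum_{t\in\mathcal S_0}\mathrm I\{W(t)\le x\}-F(x)\Big|\to0,
$$

$$
\text{(b)}\quad\sup_x\Big|\frac1{\tilde J_0}\sum_{t\in\mathcal S_0}\mathrm I\{Q(t)\le x\}-P(\chi^2_6\le x)\Big|\to0.
$$

The reason is that the jump of $\kappa$ at the origin makes $L$ locally Brownian. A maximum of such a path looks the same at every small scale. Screening therefore selects noise that resembles a jump at all small bandwidths at once.

The theorem allows $h_1\asymp n^{-1/5}$. At that bandwidth the trend bias in $L$ can be as large as the noise, so the height of a peak is not pivotal. Its sharpness still is.

### 3.2 Multiple testing with the uncorrected law

Let $\bar H(x)=P(\chi^2_m>x)$.

**Theorem 2** (failure of FDR control). *Assume A1–A5, $Jh_1\to0$ and $h_2/h_1\to\theta\in[0,1/4]$. If $\theta>0$, assume also $nh_1^5\to0$.*

(a) *For every $q\in(0,1)$, BH at level $q$ with the p-values $\bar H\{W(t)\}$, $t\in\mathcal S$, has $\mathrm{FDP}\to1$ in probability.*

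(b) *If $\theta=0$, $m=1$, $K$ is the Epanechnikov kernel and $q\in[0.1,1)$, the same holds with the sandwich statistic of JZ.*

The bound $1/4$ serves only to make the neighborhoods of JZ inactive. If (2.1) is computed from the whole sequence, the proof of (a) applies to every finite $\theta$.

### 3.3 A recalibrated procedure

Fix $q,\eta\in(0,1)$ and proceed as follows.

(i) Give every candidate the p-value $1-F\{W(t)\}$, or give every candidate the p-value $P\{\chi^2_6>x\}$ at $x=Q(t)$.

(ii) Apply BH at level $q$. If it rejects at least $\eta\tilde J$ candidates, report them.

(iii) Otherwise report the candidates with $W(t)>3\log n$.

Step (iii) is a truncation of the kind used by Liu (2013).

**Theorem 3** (FDR control and power). *Assume A1–A5 and $h_2/h_1\to0$.*

(a) *The procedure has $\mathrm{FDP}\le q+o_P(1)$, and hence $\limsup\mathrm{FDR}\le q$.*

(b) *Suppose $J\ge1$, and either $\liminf Jh_1>\eta$ or $nh_2\min_j\|\beta_j\|^2/\log n\to\infty$. Then there are points $\hat\tau_j$ with $\hat\tau_j-\tau_j=O_P\{(n\|\beta_j\|^2)^{-1}\}$, uniformly in $j$, such that the fraction of them reported tends to one in probability.*

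The ratio $h_2/h_1$ may tend to zero arbitrarily slowly. With $h_1\asymp n^{-1/5}$ and $\liminf Jh_1>\eta$, a suitable $h_2$ therefore recovers almost all jumps whenever $n^{2/5}\min_j\|\beta_j\|\to\infty$. Even at a prespecified point, no test is consistent against jumps of size $\delta=O(n^{-2/5})$. Indeed, replacing such a step by a smooth ramp of width of order $\sqrt\delta$ costs only $O(n\delta^{5/2})$ in Kullback–Leibler divergence.

## 4. Numerical values for the Epanechnikov kernel

Let $K(v)=\frac34(1-v^2)_+$, and let $K^+$ be its restriction to $[0,1]$. Then $\kappa(v)=\frac{12}{19}(8-15v)(1-v^2)$.

We first check the sign condition in A2. For $\omega\le4$, the function $\sin(\omega v)/v$ decreases on $(0,1]$. The function $v\kappa(v)$ integrates to zero and changes sign once, from positive to negative, so the integral is nonnegative. For $\omega\ge4$, the integral is $12/(19\omega^4)$ times

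$$
8\omega^3+(14\omega^2-90)\sin\omega+(74\cos\omega+16)\omega\ \ge\ 8\omega^3-14\omega^2-58\omega+90>0.
$$

The density of $U_1+U_2$ is $\frac3{160}(32-40s^2+20s^3-s^5)$ on $[0,2]$. Integration gives

$$
\|z_0\|^2=\frac{33}{280},\qquad\|\phi_0\|^2\approx0.09875,\qquad\int_0^2\frac{\phi_0(s)}{\sqrt s}\,ds=\frac87-\frac{128\sqrt2}{273}.
$$

Since $ER_\pm(s)=2\sqrt{2s/\pi}$, we obtain

$$
E\Xi=2\sqrt{2/\pi}\int_0^2\frac{\phi(s)}{\sqrt s}\,ds\approx2.44,\qquad\sqrt{c_K}\,E\Xi\approx2.23. \tag{4.1}
$$

Thus, for one sequence, the limiting z-score of a spurious candidate, oriented by the sign of $D$, has a mean above the usual critical value $1.96$.

## 5. Discussion

The kernel feature that gives SaMT its fast localization also prevents the selection effect from vanishing at small test bandwidths. Because the remaining effect is universal, it can be corrected by changing the reference law.

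Several questions remain. The results are asymptotic, and we give neither a rate in $h_2/h_1$ nor simulations. They assume Gaussian errors, an equispaced design and fixed $m$. Theorem 1 concerns the empirical law over the candidates, and does not control the extreme tail needed for untruncated BH with few jumps. Theorem 2 does not cover the neighborhood-restricted statistic when $h_2/h_1>1/4$, which includes the first simulation of JZ. It covers their sandwich statistic only as stated in part (b). Finally, for screening kernels that are smooth and vanish at the origin we expect the $\chi^2_m$ law to return, at the cost of slower localization, but we have not proved this.

## Supplementary Material

### S1. Preliminaries

Write $N_l=nh_l$ and $\theta_n=h_2/h_1$. The constants $c,C>0$ may change from line to line. By A5, replacing $\hat\sigma_k$ by $\sigma_k$ changes every statistic by a factor $1+o_P(1)$, uniformly in $t$. All the arguments tolerate such a factor, so we take $\hat\sigma_k=\sigma_k$.

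For $|T_i-t|<h_1$, the weight of $Y_k(T_i)$ in $D_k(t)$ is $N_1^{-1}\{\kappa((T_i-t)/h_1)+O(N_1^{-1})\}$; otherwise it is zero. The entries of $\mathbf w$ are $\phi_0((T_i-t)/h_2)+O(N_2^{-1})$ and have bounded total variation. Both sets of weights annihilate linear functions. Let $D^0$ be $D$ computed with the jumps removed. By A1 and A3, $\sqrt{N_1}ED^0(t)$ is bounded in norm by a constant $\bar b$, and is uniformly Lipschitz in $t/h_1$.

With $\Lambda(s)=\int_0^s\phi$, we have

$$
\Lambda(s)\ge cs\qquad(0<s\le2). \tag{S.1}
$$

Indeed, $\int_s^\infty\phi_0=\langle z_0,z_0(\cdot-s)\rangle$, so $\int_0^s\phi_0=\frac12\|z_0-z_0(\cdot-s)\|^2>0$, and $\phi_0(0+)=1/2$.

Call $\Psi$ a *cusp* if $\Psi(0)-|\Psi(v)|\ge c|v|$ and $|\Psi(0)-\Psi(v)|\le C|v|$ for $|v|\le3$. Suppose that a continuous, even, compactly supported $\Psi$ has Fourier transform $\hat\Psi\ge0$, and that $\omega^2\hat\Psi(\omega)$ has a positive finite limit at infinity. Then $\Psi$ is a cusp, since

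$$
\Psi(0)\mp\Psi(v)=\frac1{2\pi}\int(1\mp\cos\omega v)\hat\Psi(\omega)\,d\omega .
$$

The response of the contrast to a unit jump is $g(v)=\int_{|v|}^\infty\kappa$. Its transform $2\omega^{-1}\int_0^1\kappa(v)\sin(\omega v)\,dv$ is nonnegative by A2, and is asymptotic to $c_0\omega^{-2}$. Hence $g$ is a cusp.

Call $t^*\in\mathbb T$ a *barrier* if $L(t^*)>L(t)$ for all other $t\in\mathbb T$ with $|t-t^*|<h_1$. Let $\mathcal S(G)$ be the output of screening when only local maximizers in $G$ are eligible. A barrier $t^*\in G$ is kept if and only if $L(t^*)\ge\lambda$. In either case no other point at distance less than $h_1$ from it is kept. Therefore

$$
\mathcal S(G)\setminus\{t^*\}=\mathcal S\big(G\cap[0,t^*-h_1]\big)\cup\mathcal S\big(G\cap[t^*+h_1,1]\big). \tag{S.2}
$$

**Lemma 1.** *Let $\xi$ be an $\mathbb R^m$-valued process on a subinterval or grid of $[-3,3]$ containing $0$. Suppose $E\|\xi(0)\|\le C$ and $E\sup_{|v|\le r}\|\xi(v)-\xi(0)\|\le C\sqrt r$ for all $r$. Let $\Psi$ be a cusp and $X=\|\gamma\Psi+\xi\|$. As $\|\gamma\|\to\infty$, with probability tending to one,*

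$$
X(v)-X(0)\le-c\|\gamma\||v|+\|\xi(v)-\xi(0)\|\quad\text{for all }v. \tag{S.3}
$$

*Every maximizer of $X$ is $O_P(\|\gamma\|^{-2})$.*

*Proof.* Normalize $\Psi(0)=1$, and write

$$
\gamma\Psi+\xi=\Psi\{\gamma+\xi(0)\}+(1-\Psi)\xi(0)+\{\xi-\xi(0)\}.
$$

The triangle inequality gives (S.3) when $\|\xi(0)\|/\|\gamma\|$ is small. By Markov's inequality, the right side of (S.3) is nonnegative somewhere in $r<|v|\le2r$ with probability at most $C/(\|\gamma\|\sqrt r)$. Summing over $r=2^lM\|\gamma\|^{-2}$, $l\ge0$, gives $CM^{-1/2}$. ∎

**Lemma 2.** *Let $\hat\tau_j$ maximize $L$ over $|t-\tau_j|\le2h_1$. The following hold uniformly in $j$.*

(a) *$\hat\tau_j-\tau_j=O_P\{(n\|\beta_j\|^2)^{-1}\}=o_P(h_2)$.*

(b) *With probability tending to one, $\hat\tau_j$ is a barrier and a candidate, and $W(\hat\tau_j)$ and $Q(\hat\tau_j)$ both exceed $cN_2\|\beta_j\|^2$.*

(c) *The contribution of jump $j$ to $\sqrt{N_1}D(t)$ is $o_P(\sqrt{\theta_n})$, uniformly over $|t-\hat\tau_j|\ge h_1$.*

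*Proof.* Put $\gamma=\sqrt{N_1}\beta_j$, so that $\|\gamma\|^2\theta_n\to\infty$. On the grid in $|v|\le2$,

$$
\sqrt{N_1}D(\tau_j+h_1v)=\gamma g_n(v)+\sqrt{N_1}D^0(\tau_j+h_1v),
$$

where $g_n(v)=g(v)+O(|v|/N_1)$ is a cusp. The noise is Gaussian with increment variances $O(|v-v'|)$. Dudley's entropy bound and the bounds on $ED^0$ thus verify the conditions of Lemma 1, which gives (a).

Write $\hat v=(\hat\tau_j-\tau_j)/h_1$. Since $\hat v\to0$ and $X(0)\to\infty$ in probability, $\hat\tau_j$ is a barrier above $\lambda$ with probability tending to one. By (S.3),

$$
X(\hat v)-X(\hat v+\theta_n)\ge c\|\gamma\|\theta_n-O_P(\sqrt{\theta_n}),
$$

which gives the bound for $Q$. The jump contributes $\sqrt{N_2}\beta_{k,j}\{\Lambda(2)+o_P(1)\}$ to $\mathbf w^T\mathbf Y_k/\|\mathbf w\|$ at $\hat\tau_j$. The remainder is $O_P(1)$ uniformly over $|t-\tau_j|\le h_2$, which gives the bound for $W$.

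Finally, $|g_n(v)|\le C(1-|v|)_+$. The contribution in (c) is thus at most $C\|\gamma\||\hat v|=O_P(\|\gamma\|^{-1})$. ∎

### S2. The limit process

Fix constants $\sigma_k>0$ and a continuous function $a:\mathbb R\to\mathbb R^m$. Let $V$ be a two-sided standard Brownian motion in $\mathbb R^m$ plus the drift $\int_0^ua$. Put

$$
\xi_k(u)=\sigma_k\int\kappa(v-u)\,dV_k(v),\qquad X=\|\xi\|,\qquad B_k=-\frac{\xi_k}{c_0\sigma_k}.
$$

Then $X=f(B)$, where $f(x)=c_0(\sum_k\sigma_k^2x_k^2)^{1/2}$.

**Lemma 3.** (a) *On a compact interval, the law of $B$ is equivalent to that of a standard Brownian motion started from a standard normal vector. Moreover, $B-V$ is locally Hölder of order $3/4$.*

(b) *Almost surely, distinct local maximizers of $X$ have distinct values, and none has a given fixed value.*

(c) *Almost surely, $X$ exceeds $X(z)$ arbitrarily close to the right of $z$, when $z$ is a given fixed point, and when $z=\zeta+1$ or $\zeta+2$ for any local maximizer $\zeta$. The mirror statement holds on the left.*

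*Proof.* By the Cameron–Martin theorem we may take $a=0$.

(a) Consider one coordinate on $[p,p']$. Let $\kappa'$ be the almost-everywhere derivative of $\kappa$, which is bounded. For a number $x$ and a step function $y$ supported on $[p,p']$,

$$
xB(p)+\int y\,dB=\int\mathcal A(x,y)\,dV,\qquad \mathcal A(x,y)=y+c_0^{-1}\{y*\kappa'-x\kappa(\cdot-p)\}.
$$

On $\mathbb R\oplus L^2[p,p']$, the operator $\mathcal A^*\mathcal A$ differs from the identity by a Hilbert–Schmidt operator. The Fourier transform of $\mathcal A(x,y)$ is $c_0^{-1}\hat\kappa(\omega)\{i\omega\hat y(\omega)-xe^{-i\omega p}\}$, and $\hat\kappa$ is entire and not identically zero. So $\mathcal A$ is injective, and $\mathcal A^*\mathcal A$ is invertible by the Fredholm alternative. An invertible covariance operator that differs from the identity by a Hilbert–Schmidt operator defines an equivalent Gaussian law, by the Feldman–Hájek theorem (Bogachev (1998)).

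Taking $x=0$ and $y$ an indicator shows that the increments of $B-V$ have standard deviation $O(|u-u'|)$. Kolmogorov's criterion gives the Hölder property.

For (b) and (c) we may now treat $B$ as a Brownian motion. Every local maximizer maximizes $X$ on some short rational interval.

(b) For a continuous path $y$, the function $x\mapsto\max_uf^2\{x+y(u)\}$ is strictly convex, so its level sets are Lebesgue null. Let $I$ and $I'$ be disjoint closed intervals with $I$ to the left. Given the path on $I$ and the increments on $I'$, the value of $B$ at the left end of $I'$ has a density. Hence $\max_{I'}X$ almost surely differs from $\max_IX$ and from any constant.

(c) If $\zeta$ maximizes $X$ on an interval of length less than one, then $\zeta+1$ and $\zeta+2$ are stopping times. By convexity, $X(z+s)-X(z)\ge\langle\nabla f(B(z)),B(z+s)-B(z)\rangle$. By the strong Markov property, the right side takes positive values for arbitrarily small $s>0$. The mirror statement follows because the stationary Gaussian process $\xi$ is reversible. ∎

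We say that $\mathcal Y_\rho\to\mathcal Y$ *mixing* on an event $E$ if

$$
E\{\Gamma\,\mathrm I_E\,\psi(\mathcal Y_\rho)\}\to E(\Gamma\,\mathrm I_E)\,E\psi(\mathcal Y)
$$

for every integrable $\Gamma$ and every bounded continuous $\psi$. This property survives absolutely continuous changes of measure and $o_P(1)$ perturbations. It holds on a countable disjoint union of events if it holds on each of them.

Put $R(s)=R_+(s)$ and $R(-s)=R_-(s)$ for $s\ge0$. Let $\mathcal Z=(R,B^\perp)$, where $B^\perp$ is an independent two-sided Brownian motion in $\mathbb R^{m-1}$.

**Lemma 4.** *Let $\zeta$ be any random time that is a local maximizer of $X$ on an event $E$. Put $\varrho_*=c_0\{\sum_k\sigma_k^2\xi_k^2(\zeta)\}^{1/2}/X(\zeta)$. There is a random orthogonal matrix $O_*$ such that, as $\rho\to0$,*

$$
\left(\frac{X(\zeta)-X(\zeta+\rho s)}{\varrho_*\sqrt\rho},\ \frac{O_*^T\{V(\zeta+\rho s)-V(\zeta)\}}{\sqrt\rho}\right)_{s\in\mathbb R}\to(R,\mathcal Z),
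$$

*mixing on $E$, in the locally uniform topology. Moreover, for some random $d>0$,*

$$
\rho^{-1/2}\inf_{\rho\le|s|\le d}\{X(\zeta)-X(\zeta+s)\}\ \text{ is bounded away from zero in probability on }E. \tag{S.4}
$$

*Proof. Step 1: Brownian motion.* Let $\hat B$ be a Brownian motion in $\mathbb R^m$, and let $z$ minimize its first coordinate on a fixed interval. Given $z$, the two pieces of that coordinate seen from $z$ are independent Brownian meanders (Denisov (1984)). The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process (Imhof (1984)). So, given $z$, the path $\hat B(z+\cdot)-\hat B(z)$ on this interval has a law absolutely continuous with respect to that of $\mathcal Z$.

The rescaled process $\rho^{-1/2}\mathcal Z(\rho\,\cdot)$ has the law of $\mathcal Z$. Its restriction to a compact set is measurable with respect to $\sigma$-fields that decrease to the germ field at zero, which is trivial by Blumenthal's law. Reverse martingale convergence now gives

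$$
\rho^{-1/2}\{\hat B(z+\rho\,\cdot)-\hat B(z)\}\to\mathcal Z\quad\text{mixing}.
$$

The analog of (S.4) follows from absolute continuity, scaling, and $\inf_{|s|\ge1}R(s)>0$.

Every local minimizer is the minimizer on some rational interval. By countable decomposition, both conclusions hold at any random local minimizer of the first coordinate. They also hold when the law of $\hat B$ is only absolutely continuous with respect to Wiener measure.

*Step 2: reduction to Step 1.* By Lemma 3(b), $E$ is a countable disjoint union of events of the following kind. The time $\zeta$ is the unique maximizer of $X$ on a fixed interval $I=[p,p']$, it is interior, and $B(I)$ lies in a fixed small closed ball $U$ not containing the origin. Fix $I$ and $U$. By Lemma 3(a), it suffices to prove the result with $B$ in place of $V$, and with $B$ a Brownian motion.

On $U$, let $\varrho=\|\nabla f\|$, and choose a smooth orthogonal matrix field $O$ with first column $-\nabla f/\varrho$. Extend $\varrho$, $O$ and $\Delta f$ to $\mathbb R^m$ by composing with the nearest-point projection onto $U$. With $\mathbf e_1$ the first basis vector, define

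$$
M(u)=\int_p^u\varrho(B)O(B)^T\,dB-\frac{\mathbf e_1}2\int_p^u\Delta f(B)\,dv,\qquad \mathcal C(u)=\int_p^u\varrho^2(B)\,dv .
$$

On our event, Itô's formula gives $M_1=X(p)-X$ on $I$. By Lévy's characterization, $\hat B=M\circ\mathcal C^{-1}$ is a Brownian motion plus a bounded adapted drift. By Girsanov's theorem, Step 1 applies to it at the local minimizer $\mathcal C(\zeta)$.

The clock $\mathcal C$ is bi-Lipschitz, which gives (S.4). It is also continuously differentiable, with $\mathcal C'(\zeta)=\varrho_*^2$. Mixing and scale invariance therefore give

$$
\frac{M(\zeta+\rho\,\cdot)-M(\zeta)}{\varrho_*\sqrt\rho}\to\mathcal Z\quad\text{mixing}.
$$

It remains to replace $M$ by $B$. The field $\mathcal G=\varrho O^T$ is Lipschitz. For fixed $A$ and $u_l=p+l\rho$, the Burkholder–Davis–Gundy inequality gives

$$
E\sup_{u_l\le u\le u_l+A\rho}\Big\|\int_{u_l}^u\{\mathcal G(B(v))-\mathcal G(B(u_l))\}\,dB(v)\Big\|^4\le C\rho^4 .
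$$

The maximum over the $O(1/\rho)$ values of $l$ is thus $O_P(\rho^{3/4})$. Put $O_*=O(B(\zeta))$. Together with the Brownian modulus of continuity, this gives, locally uniformly in $s$,

$$
M(\zeta+\rho s)-M(\zeta)=\varrho_*O_*^T\{B(\zeta+\rho s)-B(\zeta)\}+O_P(\rho^{3/4}).\qquad∎
$$

We now connect this process with the data. Fix $t_0\in(0,1)$ and $t_n=t_0+O(h_1)$, and take $\sigma_k=\sigma_k(t_0)$ above. At grid points $t=t_n+h_1u$, put $\xi_n(u)=\sqrt{N_1}D^0(t)$. Let $Z_{n,k}(u)$ be $\mathbf w^T\mathbf Y_k/\{\sigma_k(t)\|\mathbf w\|\}$, computed with the jumps removed.

**Lemma 5.** *Fix $A$. Every subsequence has a further subsequence along which the data can be coupled with a process $V$ as above, so that*

$$
\max_{|u|\le A}\|\xi_n(u)-\xi(u)\|=o_P(\sqrt{\theta_n}). \tag{S.5}
$$

*With probability tending to one, also*

$$
Z_{n,k}(u)=\theta_n^{-1/2}\int\phi_n\{(v-u)/\theta_n\}\,dV_k(v)\qquad(|u|\le A).
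$$

*The functions $\phi_n$ may depend on $k$ and $u$. They satisfy $\int(\phi_n-\phi)\,dy\to0$, uniformly in $k$, $u$ and over compact sets of paths $y\in C[-2,2]$. If $nh_1^5\to0$, then $a=0$.*

*Proof.* Remove from $Y_k(T_i)$ the jumps and the tangent line of $\alpha_k$ at $t_n$, and divide by $\sigma_k(T_i)$. The result can be written as $\sqrt{N_1}$ times the increments, over the cells of the rescaled grid, of a Brownian motion $V_n$ with piecewise-constant drift $a_n$.

Up to a locally uniform $o(1)$ term, $a_n$ vanishes with its derivative at zero and has second derivative $O(\sqrt{nh_1^5})$. By the Arzelà–Ascoli theorem, $a_n\to a$ locally uniformly along a subsequence. By the Cameron–Martin formula, the laws of $V_n$ and $V$ on a compact interval then approach each other in total variation. We may thus couple them to agree there with probability tending to one.

Under this coupling, $\xi_n(u)-\xi(u)$ is the integral against $dV$ of a function of size $O(h_1+N_1^{-1})$ on an interval of length two. A Gaussian union bound over the grid gives $O_P\{(h_1+N_1^{-1})\sqrt{\log n}\}$, which is $o_P(\sqrt{\theta_n})$ by A3.

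The $\phi_n$ are the normalized weights $\mathbf w$ multiplied by $\sigma_k(T_i)/\sigma_k(t)$. They converge uniformly to $\phi$ and have uniformly bounded variation. Approximating $y$ uniformly by a Lipschitz path and integrating the remainder by parts proves the assertion about them. ∎

### S3. Proof of Theorem 1

*Step 1: there are many spurious candidates.* By A4, there are at least $1/(8h_1)$ disjoint open blocks of length $4h_1$ containing no jump. For each block, consider the event that $L$ at its center exceeds $\lambda$ and exceeds $L$ at distance $h_1/2$ on both sides, with points rounded to the grid.

These events are independent. Their probabilities are bounded below, because the three vectors $\sqrt{N_1}D$ involved are jointly normal, with bounded means and covariance eigenvalues bounded away from zero and infinity.

On such an event, a local maximizer above $\lambda$ lies within $h_1/2$ of the center. It is either kept or is less than $h_1$ from a candidate. In both cases the block contains a spurious candidate. Hence $P(\tilde J_0\ge c/h_1)\to1$.

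*Step 2: localizing the algorithm.* Let $\psi$ be bounded and continuous, with $\int\psi\,dF=0$. The window $[t_0,t_0+h_1)$ contains at most one candidate. Let $S_n(t_0)=\psi\{W(t)\}$ if it contains a spurious candidate $t$, and let $S_n(t_0)=0$ otherwise. Then

$$
h_1\sum_{t\in\mathcal S_0}\psi\{W(t)\}=\int_0^1S_n(t_0)\,dt_0. \tag{S.6}
$$

Fix $t_0\in(0,1)$ and $A\ge10$. Let $\tau_-\le t_0+h_1/2<\tau_+$ be the nearest jumps, with $\hat\tau_\pm$ as in Lemma 2. Put

$$
G_n=[t_0-Ah_1,\ t_0+Ah_1]\cap[\hat\tau_-+h_1,\ \hat\tau_+-h_1],
$$

omitting a constraint if the corresponding jump does not exist. Define $S_n^A(t_0)$ in the same way as $S_n(t_0)$, with $\mathcal S(G_n)$ in place of $\mathcal S_0$. It depends only on data within $(A+7)h_1$ of $t_0$. We claim that

$$
\lim_{A\to\infty}\limsup_nP\{S_n(t_0)\ne S_n^A(t_0)\}=0. \tag{S.7}
$$

By Lemma 2, we may assume that the $\hat\tau_\pm$ are barriers within $h_2$ of $\tau_\pm$. By (S.2), cutting at $\hat\tau_-+h_1$ or $\hat\tau_+-h_1$ then does not change the spurious candidates in the window.

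Suppose instead that the left end of $G_n$ is $t_0-Ah_1$. By (S.2), this cut is harmless if there is a barrier in $[t_0-(A-1)h_1,\ t_0-3h_1]$. On that interval $D=D^0$. It contains $\lfloor(A-4)/6\rfloor$ blocks of length $4h_1$, separated by $2h_1$, on which the processes $D^0$ are independent.

Rescale one block to $[-2,2]$, and let $\xi_n^0$ be the centered process $\sqrt{N_1}(D^0-ED^0)$ there. The block contains a barrier if

$$
\|\xi_n^0(0)\|>\sup_{1\le|u|\le2}\|\xi_n^0(u)\|+2\bar b .
$$

By Lemma 5 with zero trend and Lemma 3(a), the lower limit of the probability of this event is at least some $c>0$, independent of $A$. The right side is treated in the same way. The upper limit in (S.7) is therefore at most $2(1-c)^{\lfloor(A-4)/6\rfloor}$.

*Step 3: the limit of the local run.* We show that $ES_n^A(t_0)\to0$. It suffices to work along subsequences on which Lemma 5 applies with $t_n=t_0$, and on which $\lambda\sqrt{N_1}\to\lambda_*$ and $(\tau_\pm-t_0)/h_1$ converge in $[-\infty,\infty]$.

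After rescaling, $G_n$ converges in probability to a nonrandom interval $G=[p,p']$, with $p<p'$ by A4. Put $X_n(u)=\sqrt{N_1}L(t_0+h_1u)$. By (S.5) and Lemma 2(c), $X_n-X=o_P(\sqrt{\theta_n})$ uniformly on the rescaled $G_n$.

Define a continuous version of the algorithm. Start with $G^1=G$. Let $\zeta_i$ maximize $X$ on $G^i$, and put $G^{i+1}=G^i\setminus(\zeta_i-1,\zeta_i+1)$. Stop when the remaining set is empty or its maximum is below $\lambda_*$.

Almost surely, each $\zeta_i$ is unique, is interior to $G^i$, and has $X(\zeta_i)\ne\lambda_*$. To see this, suppose that it holds for the earlier points, which are then local maximizers. The components of $G^i$ have left ends $p$ or $\zeta_l+1$, and right ends $p'$ or $\zeta_l-1$. By Lemma 3(c), no component is a single point, and no endpoint maximizes $X$ on its component. Lemma 3(b) completes the induction.

It follows, again by induction, that the discrete run has the same number of points with probability tending to one, and that its $i$th point converges to $\zeta_i$. Indeed, all limit points of the remaining discrete set lie in $G^i$, and that set eventually contains a neighborhood of $\zeta_i$. Its highest grid point therefore converges to $\zeta_i$. This point is interior, so it is a local maximizer, and it is kept if $X(\zeta_i)>\lambda_*$. If $X(\zeta_i)<\lambda_*$, both runs stop. If $G^i$ is empty, so eventually is the discrete set, by compactness.

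Let $E$ be the event that some retained point $\zeta=\zeta_i$ lies in $[0,1)$, and let $\zeta_n$ be its discrete counterpart. By Lemma 3(c), almost surely no $\zeta_i$ equals $0$ or $1$. So, with probability tending to one, the discrete run has a point in the window exactly when $E$ occurs.

The oscillation of $X$ over one grid step is uniformly $O_P\{(N_1^{-1}\log n)^{1/2}\}=o_P(\sqrt{\theta_n})$. Hence $X(\zeta_n)\ge X(\zeta)-o_P(\sqrt{\theta_n})$. Applying (S.4) with $\rho=\varepsilon\theta_n$, for each $\varepsilon>0$, gives

$$
\zeta_n-\zeta=o_P(\theta_n).
$$

The conclusion of Lemma 4, with $\rho=\theta_n$, therefore holds with the paths centered at $\zeta_n$. Since $\zeta$ is interior to $G$, the true jumps eventually enter neither statistic. Lemma 5 and rotation invariance of the norm now give

$$
W(t_0+h_1\zeta_n)\to\Big\|\int\phi\,d\mathcal Z\Big\|^2=\Xi^2+\chi^2_{m-1}
$$

and

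$$
Q(t_0+h_1\zeta_n)\to R_+^2(1)+R_-^2(1)\sim\chi^2_6,
$$

both mixing on $E$. Thus $ES_n^A(t_0)\to P(E)\int\psi\,dF=0$.

*Step 4: conclusion.* For $t_0\ne t_0'$, the variables $S_n^A(t_0)$ and $S_n^A(t_0')$ are eventually independent. Step 3 and (S.7) give $E\{S_n(t_0)S_n(t_0')\}\to0$. By dominated convergence, (S.6) tends to zero in $L^2$.

With Step 1, the empirical law of $W$ over $\mathcal S_0$ converges weakly in probability to $F$. The convergence of distribution functions is uniform because $F$ is continuous. The same argument applies to $Q$. ∎

### S4. Proof of Theorem 2

If

$$
\#\{t\in\mathcal S:W(t)>x\}\ge\tilde J\,\bar H(x)/q, \tag{S.8}
$$

then BH rejects all the candidates counted on the left. There are only $O(J)=o(1/h_1)$ candidates that are not spurious. It thus suffices to find a fixed $x$ such that, with probability tending to one, (S.8) holds and its left side is at least $c/h_1$.

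We use the following criterion. Let $de$ be the uniform probability measure on the unit sphere of $\mathbb R^m$, and let $\nu$ be a subprobability measure on $\mathbb R^m$. Then

$$
e^{-r^2/2}\iint\exp(r\langle e,z\rangle)\,de\,\nu(dz)\to\infty\ \ (r\to\infty)\quad\Longrightarrow\quad\sup_x\frac{\nu(\|z\|^2>x)}{\bar H(x)}=\infty. \tag{S.9}
$$

Indeed, the spherical average is an increasing function of $\|z\|$, and its standard normal expectation is $e^{r^2/2}$. A bounded tail ratio would therefore bound the left side.

*The case $\theta=0$.* Write $R_+=\|\mathbf b\|$, with $\mathbf b$ a Brownian motion in $\mathbb R^3$. For a unit vector $e\in\mathbb R^3$, let $P_e$ have density

$$
\exp\Big(r\int_0^2\phi\,d\langle e,\mathbf b\rangle-\frac{r^2}4\Big).
$$

Under $P_e$ we have $\mathbf b=\mathbf b^0+r\Lambda e$, with $\mathbf b^0$ a Brownian motion.

For $p>0$ and $y\in\mathbb R^3$,

$$
0\le\|y+pe\|-\langle e,y+pe\rangle\le4\|y\|^2/p,
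$$

as is seen by separating the cases $\|y\|\le p/2$ and $\|y\|>p/2$. By (S.1), the expectation under $P_e$ of $R_+(s)-\langle e,\mathbf b(s)\rangle$ is therefore at most $C/r$ on $(0,2]$.

Integrate by parts and apply Markov's inequality. For some constant $M$ and all large $r$, the event

$$
\Big|\int_0^2\phi\,dR_+-\int_0^2\phi\,d\langle e,\mathbf b\rangle\Big|\le\frac Mr,\qquad\Big\|\frac{\mathbf b(2)}{\|\mathbf b(2)\|}-e\Big\|\le\frac Mr
$$

has $P_e$-probability at least $1/2$. Choose $cr^2$ directions at mutual distances at least $3M/r$. Their events are disjoint, and each contributes at least $\frac12\exp(r^2/4-M)$ to $E\exp(r\int_0^2\phi\,dR_+)$. Since $R_+$ and $R_-$ are independent,

$$
E\exp(r\Xi)\ge cr^4\exp(r^2/2).
$$

Apply (S.9) to the law of $(\Xi,N)$, with $N\sim N(0,I_{m-1})$ independent of $\Xi$, using only the directions whose first coordinate is at least $1/2$. It gives an $x$ with $1-F(x)>\bar H(x)/q$. By Theorem 1, and because $\tilde J_0/\tilde J\to1$, this $x$ is as required.

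*Part (b).* By the same reasoning and Remark 1, it suffices to find $x$ with $P(c_K\Xi^2>x)>10\bar H(x)$. If there were none, then with $N\sim N(0,1)$,

$$
\sqrt{c_K}\,E|\Xi|\le\int_0^\infty\min\{1,10P(|N|>y)\}\,dy=20\varphi(z_{0.95})<2.07,
$$

where $\varphi$ is the normal density and $z_{0.95}$ its $0.95$ quantile. This contradicts (4.1).

*The case $\theta>0$.* The argument counts nearby peaks, as in the theory of Pickands (1969). Fix $t_0$ and take $a=0$ in Section S2. Put $\phi_\theta=\theta^{-1/2}\phi(\cdot/\theta)$ and $Z(u)=\int\phi_\theta(v-u)\,dV(v)$. Let $\zeta$ be the maximizer of $X$ on $[-2,2]$, which is almost surely unique. Choose $\bar\lambda>\limsup\lambda\sqrt{N_1}$, and put

$$
E=\{|\zeta|<1,\ X(\zeta)>\bar\lambda\}.
$$

For $|z|\le1/2$ and a unit vector $e\in\mathbb R^m$, tilt the law by $\exp\{r\langle e,Z(z)\rangle-r^2/2\}$. This adds $re_k\sigma_k\Psi(\cdot-z)$ to $\xi_k$, where $\Psi(u)=\int\kappa(v-u)\phi_\theta(v)\,dv$. The transform of $\Psi$ is a positive multiple of $\hat g(\omega)\{1-\hat K(\theta\omega)\}^2$, so $\Psi$ is a cusp. The tilt adds to $Z$ the vector $re$ times the autocorrelation of $\phi_\theta$, which is Lipschitz. The centered part of $Z$ has increment variances $O(|u-u'|)$.

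By Lemma 1 and Dudley's bound, there are constants $M,M'$ such that, for large $r$, the event

$$
E\cap\{|\zeta-z|\le M/r^2\}\cap\{r\|Z(\zeta)-Z(z)\|\le M'\}
$$

has tilted probability at least $1/2$. The constants are uniform in $z$, $e$ and $t_0$. These events are disjoint as $z$ runs over a grid of spacing $3M/r^2$. Consequently,

$$
E\big[\mathrm I_E\exp\{r\langle e,Z(\zeta)\rangle\}\big]\ge cr^2\exp(r^2/2).
$$

Let $\nu(\cdot)=\int_0^1P_{t_0}\{E,\ Z(\zeta)\in\cdot\}\,dt_0$. By (S.9), there is an $x$ with $\nu(\|z\|^2>x)>8\bar H(x)/q$.

Partition $[0,1]$ into blocks of length $4h_1$, and compute the statistics with the jumps removed. Call a block *marked* if the maximizer of $L$ on it lies in its open middle half, exceeds $\lambda$, and has $W>x$. By Lemma 5, the portmanteau theorem and Fatou's lemma, the expected fraction of marked blocks has lower limit at least $\nu(\|z\|^2>x)$. The marks have a bounded range of dependence, so this fraction has variance tending to zero.

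Only $O(J+1)$ blocks are affected by the jumps or the ends of the interval. In every other marked block, the maximizer is a barrier and hence a candidate. With probability tending to one, there are thus at least $\bar H(x)/(qh_1)$ candidates with $W>x$. Since $\tilde J\le1/h_1$, (S.8) follows. ∎

### S5. Proof of Theorem 3

(a) We use the empirical distribution argument of Storey et al. (2004). By Theorem 1, the number of spurious candidates with p-value at most $y$ is $\tilde J_0\{y+o_P(1)\}$, uniformly in $y$. If BH makes $\hat J\ge\eta\tilde J$ rejections, its cutoff is $q\hat J/\tilde J$. In step (ii), therefore,

$$
\mathrm{FDP}\le\frac{\tilde J_0\{q\hat J/\tilde J+o_P(1)\}}{\hat J}\le q+\frac{o_P(1)}\eta .
$$

At grid points more than $2h_2$ from all jumps, the $m$ standardized contrasts in (2.1) are independent normal variables. Their means are $O(\sqrt{nh_2^5})=o(1)$ and their variances are $1+o(1)$, uniformly. A union bound over at most $n$ points shows that, with probability tending to one, step (iii) reports no spurious candidate. Since $\mathrm{FDP}\le1$, the bound on the FDR follows.

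(b) Take the points $\hat\tau_j$ of Lemma 2. By that lemma and Markov's inequality, all but $o_P(J)$ of them are candidates with p-value at most $q\eta$ and with $W\ge cN_2\|\beta_j\|^2$. Whenever step (ii) is used, its cutoff is at least $q\eta$, so it reports all these points.

If $\liminf Jh_1>\eta$, their number exceeds $\eta\tilde J$ with probability tending to one, and step (ii) is then used. Under the other hypothesis, step (iii) also reports them. ∎

## References

Asmussen, S., Glynn, P. and Pitman, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* **5**, 875–896.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B* **57**, 289–300.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society, Providence.

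Chen, H., Ren, H., Yao, F. and Zou, C. (2023). Data-driven selection of the number of change-points via error rate control. *J. Amer. Statist. Assoc.* **118**, 1415–1428.

Cheng, D., He, Z. and Schwartzman, A. (2020). Multiple testing of local extrema for detection of change points. *Electron. J. Stat.* **14**, 3705–3729.

Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. *Theory Probab. Appl.* **28**, 821–824.

Grégoire, G. and Hamrouni, Z. (2002). Change point estimation by local linear smoothing. *J. Multivariate Anal.* **83**, 56–83.

Hao, N., Niu, Y. S. and Zhang, H. (2013). Multiple change-point detection via a screening and ranking algorithm. *Statist. Sinica* **23**, 1553–1572.

Hyun, S., Lin, K. Z., G'Sell, M. and Tibshirani, R. J. (2021). Post-selection inference for changepoint detection algorithms with application to copy number variation data. *Biometrics* **77**, 1037–1049.

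Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *J. Appl. Probab.* **21**, 500–510.

Ivanovs, J. (2018). Zooming in on a Lévy process at its supremum. *Ann. Appl. Probab.* **28**, 912–940.

Jewell, S., Fearnhead, P. and Witten, D. (2022). Testing for a change in mean after changepoint detection. *J. R. Stat. Soc. Ser. B* **84**, 1082–1104.

Jia, S. and Zhang, C. (preprint). Simultaneous jump detection for multiple sequences via screening and multiple testing. *Statist. Sinica*, doi:10.5705/ss.202023.0216.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* **41**, 2948–2978.

Loader, C. R. (1996). Change point estimation using nonparametric regression. *Ann. Statist.* **24**, 1667–1678.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145**, 51–73.

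Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. *J. R. Stat. Soc. Ser. B* **66**, 187–205.

Thøstesen, J. D. (2021). Local behavior of diffusions at the supremum. arXiv preprint.

Wu, W. and Zhou, Z. (2024). Multiscale jump testing and estimation under complex temporal dynamics. *Bernoulli* **30**; arXiv:1909.06307.
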